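# Controllability scores of slowly varying networks: decisive instants and a sharp bound for undirected snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controllability score of a linear time-varying network assigns one importance value to each node for a whole time interval. We ask which part of the interval determines this value when the network varies slowly. For a network with $n$ nodes, we identify at most $n$ decisive instants, namely the minimizers of the time integrals of the ordered real parts of the eigenvalues. Under spectral gap, transversality, and nondegeneracy assumptions, the normalized Gramian determinant converges to an explicit product over these instants. For temporal networks with connected undirected snapshots and almost all edge and self-loop weights, the volumetric controllability score (VCS) converges to a limit computed from at most $2n$ snapshots. We also determine how much switching between undirected snapshots can change the VCS, which is uniform for a single snapshot. Two snapshots can produce any score. Nevertheless, with $m$ snapshots, the VCS improves the Gramian determinant of the uniform allocation by a factor of at most $m^n$, and we find the best constant for all $m$ and $n$.

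## I. Introduction

### A. Background

Sato and Terasaki [1] measure the importance of a node by its share of an optimally distributed input budget. Maximizing the volume of the reachable set gives the volumetric controllability score (VCS). Minimizing the average control energy gives the average energy controllability score (AECS).

Umezu and Sato [2] carried these scores from linear time-invariant (LTI) systems to linear time-varying (LTV) systems
$$\dot x(t)=A(t)x(t),\qquad 0\le t\le T, \tag{1}$$
allowing both abrupt and gradual changes of $A(t)$. They use one allocation for all of $[0,T]$, intended as a summary of the whole history. They prove that it is unique for almost all durations and depends continuously on them where it is unique. They also observe numerically that switching between undirected snapshots can give a nonuniform VCS. For a single undirected snapshot, the uniform allocation is always optimal [3, Theorem 2].

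This raises a question: *which part of the history does the score measure?* We answer it for slowly varying networks under the assumptions of Section III-A, and then use the answer to quantify the effect observed for undirected snapshots.

Two earlier results are closest to ours. In [4], the infinite-horizon limit of the VCS is found for every LTI system, and that of the AECS for every LTI system with a stable eigenvalue. Li et al. [5] study the extreme eigenvalues of the Gramian of an undirected temporal network with long snapshots. They express the growth rates through maximal partial sums of the extreme eigenvalues of the snapshots, and emphasize the first and last snapshots. Their exponents correspond to the terms $j=1$ and $j=n$ of our formula (11).

### B. Challenge

- The analysis in [4] rescales the Gramian in a fixed Jordan basis. An LTV system has no such basis, and its modes may change stability many times.
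- Growth rates do not determine the scores. The Gramians of any two positive allocations are comparable up to constant factors, so the optimization depends on the prefactors.
- The proof of uniformity in [3] uses the commutativity of the transition matrices, which fails after one switch.

### C. Contribution

- Under Assumptions 1 and 2, we show that the scoring problem localizes at $n$ or fewer instants, and we compute the limiting VCS problem (Theorem 1). We obtain the limiting AECS problem when the final time is one of these instants. Directed networks and both types of change are allowed. For a constant matrix without imaginary-axis eigenvalues, we recover the limits in [4].
- For connected undirected snapshots, the assumptions hold for almost all edge and self-loop weights, and the limiting VCS is unique (Theorem 2). For almost all tuples of unstructured directed snapshots, localization holds without Assumption 2, provided that a set of slowing factors of finite measure is omitted (Theorem 3).
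- We find the exact supremum of the improvement of the VCS over the uniform allocation for $m$ undirected snapshots (Theorem 4). The case $m=1$ is [3, Theorem 2]. We also show that every point of the simplex is the unique VCS of two undirected snapshots with positive edge weights and suitable self-loops (Theorem 5). These two statements do not assume slow variation.

### D. Outline

Section II fixes the setting. Section III treats slowly varying networks, and Section IV treats undirected snapshots. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, let $\mathbf 1=\sum_i e_i$, and let $\Delta=\{p\in\mathbb R^n\mid p\ge0,\ \mathbf 1^\top p=1\}$. We always write $P=\operatorname{diag}(p)$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. Convergence of subspaces means convergence of their orthogonal projections.

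Suppose that $d$ eigenvalues of a real matrix have strictly larger real parts than the others. We call their real invariant subspace the *dominant subspace* of dimension $d$, and its invariant complement the *subordinate subspace*. The cases $d=0$ and $d=n$ are allowed.

### B. Dynamical systems

Let $0=t_0<\dots<t_m=T$ and $\Delta t_k=t_k-t_{k-1}$. We assume that $A(t)\in\mathbb R^{n\times n}$ is continuous on each $(t_{k-1},t_k)$ and has one-sided limits at the endpoints. This includes the piecewise analytic systems of [2].

If $A(t)\equiv A_k$ on the $k$-th interval for every $k$, we call (1) a *temporal network* with *snapshots* $A_k$. A snapshot is *undirected* if it is symmetric. Its off-diagonal entries are edge weights, and its diagonal entries are self-loop weights, which may have either sign.

Slowing the network by a factor $L\ge1$ means replacing $A(t)$ by $A(t/L)$ on $[0,LT]$. For a temporal network, this multiplies every duration by $L$.

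### C. Controllability scores

Let $\Phi_L$ be the transition matrix of $\dot x=LA(t)x$, and put
$$W_L(p)=\int_0^T\Phi_L(T,t)P\,\Phi_L(T,t)^\top dt,\qquad F_L(p)=\frac{\det W_L(p)}{\det W_L(\mathbf 1)}. \tag{2}$$
The slowed system with input matrix $P^{1/2}$ has Gramian $LW_L(p)$. Its VCSs are therefore the maximizers of $F_L$ on $\Delta$. Its AECSs are the minimizers of $\operatorname{tr}W_L(p)^{-1}$, where this trace is $\infty$ for a singular matrix. Both problems have solutions [2]. We write $W=W_1$.

To measure the contribution of different times, define
$$\nu_L(dt)=\operatorname{tr}\!\big(W_L(\mathbf 1)^{-1}\Phi_L(T,t)\Phi_L(T,t)^\top\big)\,dt .$$
This measure has mass $n$. It plays the role of leverage in the correspondence between scoring and experimental design [6]. Switching off all inputs on a set $E\subset[0,T]$ lowers $\det W_L(p)$ by at most $\nu_L(E)\det W_L(\mathbf 1)$, for every $p\in\Delta$. Indeed, $\det X'-\det X\le\operatorname{tr}(X'-X)$ whenever $O\preceq X\preceq X'\preceq I$.

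We work with the adjoint equation
$$\dot y=-LA(t)^\top y, \tag{3}$$
whose solutions are $y(t)=\Phi_L(T,t)^\top y(T)$. If the columns of $Y(t)$ solve (3), then
$$\int_0^T Y(t)^\top PY(t)\,dt=Y(T)^\top W_L(p)Y(T). \tag{4}$$

## III. Controllability scores of slowly varying networks

We define the decisive instants in Section III-A and prove the limit theorem in Section III-B. Sections III-C and III-D concern generic temporal networks.

### A. Formulation and definition

Let $\mu_1(t)\ge\dots\ge\mu_n(t)$ be the real parts of the eigenvalues of $A(t)$, and let
$$\Lambda_j(t)=\int_0^t\mu_j(s)\,ds .$$

**Assumption 1.** Each $\Lambda_j$ has a unique minimizer $\tau_j$ on $[0,T]$.

We call the $\tau_j$ the *decisive instants*. They satisfy $\tau_1\le\dots\le\tau_n$. Otherwise, on some interval $[\tau_{j+1},\tau_j]$, the integral of $\mu_j$ would be negative and that of $\mu_{j+1}$ positive.

Let $\sigma_1<\dots<\sigma_r$ be their distinct values. Put
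$$J_a=\{j\mid\tau_j=\sigma_a\}=\{d_{a-1}+1,\dots,d_a\},\qquad n_a=d_a-d_{a-1},$$
where $d_0=0$ and $d_r=n$. Let $d(t)=\#\{j\mid\tau_j<t\}$. Away from switching times and decisive instants, let $U(t)$ be the dominant subspace of $A(t)$ of dimension $d(t)$, and let $S(t)$ be the subordinate subspace. Part (a) below ensures that these subspaces and their one-sided limits exist. Set $U(0-)=S(T+)=\{0\}$.

**Assumption 2.**

(a) For $1\le a<r$, the gap $\mu_{d_a}-\mu_{d_a+1}$ is bounded away from zero on $(\sigma_a,\sigma_{a+1})$.

(b) $U(t_k-)\cap S(t_k+)=\{0\}$ for $0<k<m$.

(c) Each $\sigma_a$ is of one of two types.

- *Abrupt:* $\sigma_a\in\{t_0,\dots,t_m\}$, and $\mu_j(\sigma_a-)<0<\mu_j(\sigma_a+)$ for all $j\in J_a$. The first inequality is omitted if $\sigma_a=0$, and the second if $\sigma_a=T$.
- *Gradual:* $\sigma_a\notin\{t_0,\dots,t_m\}$, and the spectrum of $A(\sigma_a)$ on the imaginary axis consists of one simple zero or one simple conjugate pair.

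At most one spectral gap is required between consecutive decisive instants. For temporal networks, (c) follows from Assumption 1 because each $\Lambda_j$ is piecewise linear.

Define
$$N_a=U(\sigma_a-)^\perp\cap S(\sigma_a+)^\perp .$$
The subspaces $U(\sigma_a-)$ and $S(\sigma_a+)$ meet trivially. This is (b) at a switching time and is automatic elsewhere. Hence $\dim N_a=n_a$.

At an abrupt instant, let the columns of $Z_a$ be an orthonormal basis of $N_a$, and write $A_\pm=A(\sigma_a\pm)$. The *local Gramian* is
$$G_a(p)=\int_0^\infty Z_a^\top e^{uA_-}Pe^{uA_-^\top}Z_a\,du+\int_0^\infty Z_a^\top e^{-uA_+}Pe^{-uA_+^\top}Z_a\,du. \tag{5}$$
The first term is omitted if $\sigma_a=0$, and the second if $\sigma_a=T$. The integrals converge because $A_-^\top$ is stable on $U(\sigma_a-)^\perp$ and $-A_+^\top$ is stable on $S(\sigma_a+)^\perp$.

At a gradual instant, $\mu_j(\sigma_a)=0$ for $j\in J_a$, and by (a) for no other $j$. Let $v\in\mathbb C^n$ be a unit eigenvector of $A(\sigma_a)^\top$ for an eigenvalue on the imaginary axis. Then $N_a$ is spanned by $\operatorname{Re}v$ and $\operatorname{Im}v$, and we define
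$$G_a(p)=\Big(\sum_{i=1}^n p_i|v_i|^2\Big)I_{n_a}. \tag{6}$$
In both cases, $G_a(p)\succ O$ when all entries of $p$ are positive.

### B. Limits of controllability scores

The following lemma is a form of the classical dichotomy estimate for slowly varying systems; see [7]. We include a proof of the version that we need.

**Lemma 1.** Let $M(t)$ be continuous on $[\alpha,\beta]$ and have a dominant subspace $U_M(t)$ of fixed dimension $d\ge1$ for every $t$. Let $\mu(t)$ be the $d$-th largest real part of its eigenvalues. Suppose that $d$-dimensional subspaces $V_L$ converge to a subspace $V$ that meets the subordinate subspace of $M(\alpha)$ trivially. Let $V_L(t)$ be the image of $V_L$ under $\dot z=LM(t)z$, started at time $\alpha$.

Then $V_L(t)\to U_M(t)$ uniformly on compact subsets of $(\alpha,\beta]$. Moreover, for each $\varepsilon>0$ there is $C$ such that, for all large $L$, solutions starting in $V_L$ satisfy
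$$|z(s)|\le C\exp\Big(-L\int_s^t(\mu-\varepsilon)\Big)|z(t)|\qquad(\alpha\le s\le t\le\beta).$$

*Proof.* See the Appendix. $\square$

**Theorem 1.** Under Assumptions 1 and 2, the following hold as $L\to\infty$.

(i) $\nu_L$ converges weakly to $\sum_{j=1}^n\delta_{\tau_j}$.

(ii) Uniformly on $\Delta$,
$$F_L(p)\to F(p):=\prod_{a=1}^r\frac{\det G_a(p)}{\det G_a(\mathbf 1)}. \tag{7}$$
Every cluster point of the VCSs maximizes $F$ on $\Delta$.

(iii) If $\tau_n=T$, every cluster point of the AECSs minimizes $\operatorname{tr}G_r(p)^{-1}$ on $\Delta$.

The limiting problems use only the matrices $A(\sigma_a\pm)$ and the integers $d_a$. The rest of the history serves to select the instants.

For $n=1$, part (i) is Laplace's method for $y=e^{-L\Lambda_1}$. In general, we construct a basis of solutions of (3), each concentrated at one decisive instant. The link between decaying solutions and eigenvalue crossings is familiar from the theory of spectral flow [8]. Here a mode may cross many times, and the minimization of $\Lambda_j$ selects one crossing or an endpoint.

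*Proof.* For a space $\mathcal K$ of solutions of (3), let $\mathcal K(t)$ be its space of values at $t$. We suppress the dependence on $L$, which is taken to be large.

*Step 1: two flags of solutions.* We construct spaces $\mathcal K_1^+\subset\dots\subset\mathcal K_r^+$ with
$$\dim\mathcal K_a^+=d_a,\qquad \mathcal K_a^+(\sigma_a)\to S(\sigma_a+)^\perp .$$
Let $\mathcal K_r^+$ consist of all solutions. Given $\mathcal K_{a+1}^+$, choose a complement $V$ of $N_{a+1}$ in $S(\sigma_{a+1}+)^\perp$. Then $\dim V=d_a$ and $V\cap U(\sigma_{a+1}-)^\perp=\{0\}$. Define $\mathcal K_a^+(\sigma_{a+1})$ as the orthogonal projection of $V$ into $\mathcal K_{a+1}^+(\sigma_{a+1})$. This subspace converges to $V$.

In reversed time, (3) has coefficient $LA^\top$. The dominant and subordinate subspaces of $A^\top$ are $S^\perp$ and $U^\perp$. Apply Lemma 1 on the successive intervals of continuity from $\sigma_{a+1}$ back to $\sigma_a$. At an intermediate switching time, $U(t_k-)$ and $S(t_k+)$ are complementary by (b). Hence $S(t_k+)^\perp\cap U(t_k-)^\perp=\{0\}$, which permits the next application. We obtain $\mathcal K_a^+(\sigma_a)\to S(\sigma_a+)^\perp$.

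Now repeat the construction in forward time with $-A^\top$, whose dominant and subordinate subspaces are $U^\perp$ and $S^\perp$. Start with all solutions at $\sigma_1$, and at each $\sigma_a$ choose a complement of $N_a$ in $U(\sigma_a-)^\perp$. This gives $\mathcal K_1^-\supset\dots\supset\mathcal K_r^-$ with
$$\dim\mathcal K_a^-=n-d_{a-1},\qquad\mathcal K_a^-(\sigma_a)\to U(\sigma_a-)^\perp .$$
The two limiting subspaces at $\sigma_a$ together span $\mathbb R^n$. Therefore $\mathcal K_a=\mathcal K_a^+\cap\mathcal K_a^-$ has dimension $n_a$, and $\mathcal K_a(\sigma_a)\to N_a$.

*Step 2: concentration.* Define the continuous function
$$h_a(t)=\begin{cases}\displaystyle\int_{\sigma_a}^t\mu_{d(s)}(s)\,ds,&t\ge\sigma_a,\\[3mm] \displaystyle-\int_t^{\sigma_a}\mu_{d(s)+1}(s)\,ds,&t\le\sigma_a.\end{cases}$$
If $t\ne\sigma_a$, splitting the integral at the decisive instants writes $h_a(t)$ as a sum of terms $\Lambda_j(t')-\Lambda_j(\tau_j)$ with $t'\ne\tau_j$. Thus $h_a(t)>0$.

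A solution $y\in\mathcal K_a$ belongs to $\mathcal K_b^+$ for all $b\ge a$ and to $\mathcal K_b^-$ for all $b\le a$. We multiply the estimates of Lemma 1 over the intervals between $\sigma_a$ and $t$, using the case $d=n$ on $[0,\sigma_1]$ and $[\sigma_r,T]$. For every $\varepsilon>0$ and all large $L$, this gives
$$|y(t)|\le C_\varepsilon\, e^{-L(h_a(t)-\varepsilon|t-\sigma_a|)}\,|y(\sigma_a)|. \tag{8}$$
Since $A$ is bounded, (3) also gives $\int_0^T|y|^2dt\ge c\,|y(\sigma_a)|^2/L$ for a constant $c>0$. Hence solutions in $\mathcal K_a$ with $\int|y|^2dt$ bounded tend to zero uniformly outside every neighborhood of $\sigma_a$.

*Step 3: local Gramians.* We choose a basis of $\mathcal K_a$, written as the columns of $Y_a(t)$, such that for every $p$,
$$\int_0^TY_a^\top PY_a\,dt\to G_a(p). \tag{9}$$

Suppose that $\sigma_a$ is abrupt. Choose $Y_a$ so that $L^{-1/2}Y_a(\sigma_a)$ has orthonormal columns and converges to $Z_a$. For fixed $u>0$, continuous dependence on the coefficients gives
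$$L^{-1/2}Y_a(\sigma_a\pm u/L)\to e^{\mp uA_\pm^\top}Z_a .$$
The one-sided slopes of $h_a$ at $\sigma_a$ are nonzero, so $h_a(t)\ge c'|t-\sigma_a|$ on $[0,T]$ for some $c'>0$. By (8), the matrices on the left are bounded by $Ce^{-c'u/2}$. Dominated convergence proves (9).

Suppose that $\sigma_a$ is gradual. Choose $Y_a$ with $\int Y_a^\top Y_a\,dt=I$. The gaps at the indices $d_{a-1}$ and $d_a$ persist on a neighborhood of $\sigma_a$. By Lemma 1, on a smaller neighborhood, $\mathcal K_a^\pm(t)$ converge uniformly to the corresponding dominant subspaces of $\pm A(t)^\top$. Hence $\mathcal K_a(t)$ converges uniformly there to a continuous family of subspaces whose value at $\sigma_a$ is $N_a$.

Let $y,z$ be columns of $Y_a$, and let $Q$ be a cluster point of the bounded matrices $\int yz^\top dt$. By Step 2 and the preceding paragraph, the rows and columns of $Q$ lie in $N_a$. Moreover, (3) gives
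$$\int_0^T\big(A^\top yz^\top+yz^\top A\big)\,dt=-L^{-1}\big[yz^\top\big]_0^T\to O,$$
so $A(\sigma_a)^\top Q+QA(\sigma_a)=O$.

For a simple zero eigenvalue, $Q$ is a multiple of $v\bar v^\top$. For a pair $\pm i\omega$, the last equation excludes the components $vv^\top$ and $\bar v\bar v^\top$, so $Q$ is a combination of $v\bar v^\top$ and $\bar vv^\top$. In both cases, $Q_{ii}=|v_i|^2\operatorname{tr}Q$. The trace is $1$ if $y=z$ and $0$ otherwise. This proves (9).

*Step 4: the scores.* Put $Y=[Y_1,\dots,Y_r]$. Different blocks concentrate at different instants, so
$$\Gamma_L(p):=\int_0^TY^\top PY\,dt\to\operatorname{diag}\big(G_1(p),\dots,G_r(p)\big). \tag{10}$$
By linearity, the convergence is uniform for bounded $p$. The limit at $p=\mathbf 1$ is positive definite, so $Y(T)$ is invertible. By (4), $F_L(p)=\det\Gamma_L(p)/\det\Gamma_L(\mathbf 1)$, which proves (ii). Part (i) follows from Step 2, (10), and
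$$\nu_L(dt)=\operatorname{tr}\big(\Gamma_L(\mathbf 1)^{-1}Y(t)^\top Y(t)\big)\,dt .$$

For (iii), we have $L^{-1/2}Y(T)\to[O,Z_r]$. If $q\in\Delta$ has positive entries, the identity $W_L(q)^{-1}=Y(T)\Gamma_L(q)^{-1}Y(T)^\top$ gives
$$L^{-1}\operatorname{tr}W_L(q)^{-1}\to\operatorname{tr}G_r(q)^{-1}.$$
For $X\succ O$ and $Z^\top Z=I$, one has $\operatorname{tr}X^{-1}\ge\operatorname{tr}(Z^\top XZ)^{-1}$. Apply this with $Z=L^{-1/2}Y_r(T)$. If AECSs $p_L$ converge to $\bar p$ along a sequence, then (9) and the optimality of $p_L$ yield
$$\operatorname{tr}G_r(\bar p)^{-1}\le\liminf L^{-1}\operatorname{tr}W_L(p_L)^{-1}\le\operatorname{tr}G_r(q)^{-1}.$$
By continuity, this extends to every $q\in\Delta$ with $G_r(q)\succ O$. $\square$

### C. Connected undirected snapshots

We next verify the assumptions for prescribed connected graphs, which may be as sparse as trees.

**Theorem 2.** Fix positive durations and connected undirected graphs $\mathcal G_1,\dots,\mathcal G_m$ on the $n$ nodes. Let $\mathcal M_k$ be the space of real symmetric matrices whose off-diagonal entries vanish outside the edges of $\mathcal G_k$. For almost all $(A_1,\dots,A_m)\in\prod_k\mathcal M_k$, Assumptions 1 and 2 hold and $F$ has a unique maximizer $p^\infty$ on $\Delta$. For such a tuple, the VCSs converge to $p^\infty$.

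At most $2n$ snapshots begin or end at a decisive instant. Sufficiently small changes of all other snapshots and of all durations leave $p^\infty$ unchanged.

*Proof.* Assumption 1 can fail only if a sum $\sum_{k=k_1}^{k_2}\Delta t_k\,\mu_j(A_k)$ vanishes. Adding $cI$ to $A_{k_1}$ changes this sum by $c\,\Delta t_{k_1}$, so by Fubini's theorem it vanishes only on a null set. The discriminant is a nonzero polynomial on $\mathcal M_k$, so almost all snapshots have simple eigenvalues. This gives (a) and (c).

For (b) and uniqueness, we use analytic continuation from diagonal matrices. Let $X_k$ consist of the matrices in the complexification of $\mathcal M_k$ with distinct eigenvalues, each together with an ordering $\lambda_{k1},\dots,\lambda_{kn}$ of those eigenvalues. It is a covering of the connected set on which the discriminant is nonzero.

We claim that $X_k$ is connected. Start at $\operatorname{diag}(a_1,\dots,a_n)$ with distinct entries, and vary only the weight $z$ of an edge $\{i,j\}$. The two moving eigenvalues are
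$$\tfrac12(a_i+a_j)\pm\sqrt{\tfrac14(a_i-a_j)^2+z^2}.$$
A loop around one branch point, avoiding the finitely many collisions of eigenvalues, exchanges them. The edge transpositions of a connected graph generate all permutations, which proves the claim.

Consequently, a holomorphic function on $X=\prod_kX_k$ that is nonzero at one point is nonzero at almost every real tuple with decreasingly ordered eigenvalues. Indeed, vanishing on a real set of positive measure would force it to vanish locally, and hence on $X$.

The eigenprojections $\pi_{kj}$ are holomorphic on $X$. Put
$$\Pi_{k,d}=\sum_{j\le d}\pi_{kj},\qquad K_{k,d}=\Pi_{k,d}+I-\Pi_{k+1,d}.$$
When every $A_k$ equals $\operatorname{diag}(\lambda_{k1},\dots,\lambda_{kn})$, we have $K_{k,d}=I$. Thus all $K_{k,d}$ are invertible at almost every real tuple. The ranges of $\Pi_{k,d}$ and $I-\Pi_{k+1,d}$ are then complementary. Taking $d=d(t_k+)$ gives (b).

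There are finitely many possibilities for $(\tau_1,\dots,\tau_n)$. Fix one that occurs for a real tuple with simple eigenvalues. If $\sigma_a=t_k$ with $0<k<m$, put
$$\tilde Z_a=K_{k,d_a}^{-1}\big(\Pi_{k,d_a}-\Pi_{k,d_{a-1}}\big).$$
Its range is $N_a$, because $K_{k,d_a}$ agrees with $\Pi_{k,d_a}$ on $S(t_k+)^\perp$ and maps this space onto the range of $\Pi_{k,d_a}$. For $k=0$ and $k=m$, take $\tilde Z_a=\Pi_{1,d_1}$ and $\tilde Z_a=I-\Pi_{m,d_{r-1}}$, respectively.

Replacing $Z_a$ by $\tilde Z_a$ in (5) preserves the kernel of the linear map $p\mapsto G_a(p)$, and gives
$$\tilde Z_a^\top\Bigg(\sum_{i,j\le d_a}\frac{\pi_{k+1,i}P\pi_{k+1,j}}{\lambda_{k+1,i}+\lambda_{k+1,j}}-\sum_{i,j>d_{a-1}}\frac{\pi_{ki}P\pi_{kj}}{\lambda_{ki}+\lambda_{kj}}\Bigg)\tilde Z_a,$$
with one sum omitted at an endpoint. The entries are quotients of holomorphic functions on $X$.

Take a real tuple with simple eigenvalues and the fixed instants, and replace each snapshot by the diagonal matrix of its decreasing eigenvalues. At this point, the expression is regular and equals $\sum_{j\in J_a}c_jp_je_je_j^\top$ with $c_j>0$. Hence $p\mapsto(G_1(p),\dots,G_r(p))$ is injective there. Applying the continuation argument to the numerator of a nonzero $n\times n$ minor, we obtain injectivity for almost every tuple with these instants. Then $\log F$ is strictly concave on $\{p\in\Delta\mid F(p)>0\}$, so the maximizer is unique.

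Finally, for temporal networks, both assumptions are open conditions, and the indices $k$ for which $\tau_j=t_k$ are locally constant. Formula (5) contains neither the durations nor the remaining snapshots. This proves the last statement. $\square$

### D. Directed snapshots

For directed networks, Assumption 2(a) can fail on an open set, since the indices $d_a$ and $d_a+1$ may belong to a conjugate pair. Localization still holds generically in the following sense.

**Theorem 3.** Fix positive durations. For almost all $(A_1,\dots,A_m)\in(\mathbb R^{n\times n})^m$, Assumption 1 holds, and there is a set $\mathcal E\subset[1,\infty)$ of finite Lebesgue measure with the following property. As $L\to\infty$ outside $\mathcal E$, we have $\nu_L\to\sum_j\delta_{\tau_j}$ weakly, and
$$\frac1{2L}\log\det W_L(\mathbf 1)\to\chi:=\sum_{j=1}^n\big(\Lambda_j(T)-\Lambda_j(\tau_j)\big). \tag{11}$$

*Proof.* Assumption 1 holds almost everywhere by the argument used for Theorem 2. For $0\le s_1\le\dots\le s_n\le T$, put
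$$D_L(s)=\sum_{i_1,\dots,i_n}\det\big[\Phi_L(T,s_1)e_{i_1},\dots,\Phi_L(T,s_n)e_{i_n}\big]^2 .$$
The integral Cauchy–Binet formula (Andréief's identity) states that, for continuous $f$,
$$\det\int_0^Tf(t)\,\Phi_L(T,t)\Phi_L(T,t)^\top dt=\int_{s_1\le\dots\le s_n}f(s_1)\cdots f(s_n)\,D_L(s)\,ds .$$
Take $f=1+\theta g$ and differentiate at $\theta=0$. This shows that $\nu_L$ is the expectation of $\sum_j\delta_{s_j}$ under the probability density $D_L/\det W_L(\mathbf 1)$.

For a constant matrix $A$ and $u\ge0$, the $d$-th exterior power satisfies
$$e^{u(\mu_1+\dots+\mu_d)}\le\|{\wedge^d}e^{uA}\|\le C_\varepsilon e^{u(\mu_1+\dots+\mu_d+\varepsilon)} .$$
Each determinant in $D_L$ is obtained by inserting a unit vector at each time $s_j$ and transporting the inserted vectors to time $T$. Between $s_j$ and $s_{j+1}$, where $s_{n+1}=T$, exactly $j$ vectors are transported. Hence, for every $\varepsilon>0$,
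$$D_L(s)\le C'_\varepsilon\exp\Big(2L\Big[\chi+\varepsilon-\sum_j\big(\Lambda_j(s_j)-\Lambda_j(\tau_j)\big)\Big]\Big). \tag{12}$$
Let
$$\mathcal E=\big\{L\ge1\;\big|\;\det W_L(\mathbf 1)<\exp(2L\chi-L^{2/3})\big\}.$$
Outside $\mathcal E$, inequality (12) gives (11) and shows that the probability density concentrates at $(\tau_1,\dots,\tau_n)$. It remains to prove that $\mathcal E$ has finite measure for almost every tuple.

Fix a tuple satisfying Assumption 1. Replace $A_k$ by $Q_kA_kQ_k^\top$, where the $Q_k$ are independent Haar-distributed orthogonal matrices. This preserves $\chi$ and the $\tau_j$.

Fix $L$. For $j=1,\dots,n$, insert at time $\tau_j$ a unit vector $b_j$ orthogonal to the current positions of the previously inserted vectors. Make this choice measurably, using only the preceding snapshots. Insertion does not change the volume spanned by the vectors.

During snapshot $k$, the volume of the $d$ vectors present is multiplied by at least
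$$\xi_k\,\big\|{\wedge^d}e^{L\Delta t_kA_k}\big\| .$$
Here $\xi_k$ is the absolute inner product of their normalized exterior product with the exterior product of the top $d$ right singular vectors of $Q_ke^{L\Delta t_kA_k}Q_k^\top$. We set $\xi_k=1$ if $d=0$.

Since $Q_k$ is independent of the preceding snapshots, $\xi_k$ has the law of the absolute value of a $d\times d$ minor of a Haar matrix, whatever $L$ is. This is the law of $|\det B_0|/\sqrt{\det B^\top B}$, where $B$ is a standard Gaussian $n\times d$ matrix and $B_0$ is its top square block. Numerator and denominator are each distributed as a product of chi variables. Thus $\mathbb E\log^2\xi_k<\infty$.

Integrating (2) over an interval of length $T/(2L)$ adjacent to $\tau_j$, and averaging over $j$, gives
$$W_L(\mathbf 1)\succeq\frac cL\sum_j\Phi_L(T,\tau_j)b_jb_j^\top\Phi_L(T,\tau_j)^\top,$$
with $c>0$ independent of $L$ and the $Q_k$. Therefore
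$$\det W_L(\mathbf 1)\ge(c/L)^ne^{2L\chi}\prod_k\xi_k^2 .$$
For all large $L$, it follows that $\Pr(L\in\mathcal E)\le\sum_k\Pr(\log^2\xi_k>L)$. The right side is integrable in $L$, so $\mathcal E$ almost surely has finite measure. Lebesgue measure on tuples is invariant under the conjugations, and Fubini's theorem completes the proof. $\square$

## IV. The VCS of undirected temporal networks

In this section, the durations are arbitrary. We determine how much the VCS can improve on the uniform allocation, and which vectors it can equal.

### A. The largest possible improvement

Write $n=n_1+\dots+n_m$ with nonnegative integers that differ by at most one. With $0^0=1$, put
$$\gamma(n,m)=\frac{n^n}{n_1^{n_1}\cdots n_m^{n_m}} .$$
By convexity of $x\log x$, we have $\gamma(n,m)\le m^n$, with equality when $m$ divides $n$.

**Theorem 4.** Every temporal network with $m$ undirected snapshots satisfies
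$$\det W(p)\le\gamma(n,m)\det W(\mathbf 1/n)\qquad(p\in\Delta).$$
For all $n$ and $m$, the constant is best possible, even among networks with nonnegative edge weights and arbitrary self-loops.

*Proof.* *Upper bound.* We have $W(p)=\sum_kE_kX_k(p)E_k^\top$, where
$$E_k=\Phi_1(T,t_k),\qquad X_k(p)=\int_0^{\Delta t_k}e^{uA_k}Pe^{uA_k}du .$$
As in [3], the matrix $X_k(\mathbf 1)$ commutes with $e^{uA_k}$, so $\operatorname{tr}(X_k(\mathbf 1)^{-1}X_k(p))=\operatorname{tr}P=1$. For fixed $p$, diagonalize each pair $X_k(\mathbf 1),X_k(p)$ by a congruence. We obtain vectors $z_{kj}$ and numbers $\theta_{kj}\ge0$ such that
$$W(\mathbf 1)=\sum_{k,j}z_{kj}z_{kj}^\top,\qquad W(p)=\sum_{k,j}\theta_{kj}z_{kj}z_{kj}^\top,\qquad\sum_j\theta_{kj}=1 .$$

Expand both determinants by the Cauchy–Binet formula. Consider a set of $n$ vectors of which $c_k$ come from snapshot $k$. Its term in $\det W(p)$ is its nonnegative term in $\det W(\mathbf 1)$ times the product of the corresponding $\theta_{kj}$. By the arithmetic–geometric mean inequality, this product is at most $\prod_kc_k^{-c_k}$. By convexity of $x\log x$, that is at most $\prod_kn_k^{-n_k}$. Summation proves the bound.

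*Sharpness.* We may assume $2\le m\le n$. Indeed, the cases $m=1$ and $n=1$ are trivial, and $m>n$ follows from $m=n$ by subdividing a snapshot. Put $d_k=n_1+\dots+n_k$ and $J_k=\{d_{k-1}+1,\dots,d_k\}$. We arrange that $n_k$ modes are decided at the end of snapshot $k$, and that each puts weight about $1/n_k$ on node 1.

Fix $\eta\in(0,1)$. We first choose orthogonal matrices $V_k=[v_{k1},\dots,v_{kn}]$ with
$$(e_1^\top v_{kj})^2>(1-\eta)/n_k\qquad(j\in J_k). \tag{13}$$

For $V_1$, we use a basis of the type introduced by Soules [9]. Put $w_l=e_1$ for $l\ge n_1$, and
$$w_l=\sqrt{\tfrac l{l+1}}\,w_{l+1}+\sqrt{\tfrac1{l+1}}\,e_{l+1}\qquad(1\le l<n_1).$$
The matrices $\Pi_l=w_lw_l^\top+\sum_{i=2}^le_ie_i^\top$ are nested orthogonal projections of rank $l$ with nonnegative entries. They satisfy $(\Pi_l)_{11}=l/n_1$ for $l\le n_1$. Define $v_{1l}v_{1l}^\top=\Pi_l-\Pi_{l-1}$, where $\Pi_0=O$. Then (13) holds. Summation by parts shows that $\sum_l\lambda_lv_{1l}v_{1l}^\top$ has nonnegative off-diagonal entries whenever $\lambda_1\ge\dots\ge\lambda_n$.

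For $k\ge2$, start with an orthogonal matrix that maps $n_k^{-1/2}\sum_{j\in J_k}e_j$ to $e_1$, and maps $e_1$ to $(\mathbf 1-e_1)/\sqrt{n-1}$. A small rotation makes its first column positive and preserves (13). By a further small perturbation, we may assume that all leading principal minors of $V_{k-1}^\top V_k$ are nonzero. This is possible because these analytic functions of $V_k$ vanish identically on neither component of the orthogonal group.

For $\rho>1$ and $R>\rho^n$, let $A_k=\sum_j\lambda_{kj}v_{kj}v_{kj}^\top$, where
$$\lambda_{kj}=\begin{cases}R^2,&j=1\le d_{k-1},\\R,&1<j\le d_{k-1},\\-\rho^j,&j\in J_k,\\-R,&j>d_k.\end{cases}$$
The snapshot $A_1$ has nonnegative edge weights. For $k\ge2$, all entries of $A_k=R^2v_{k1}v_{k1}^\top+O(R)$ are positive when $R$ is large.

Take unit durations. If $j\in J_k$, then $\mu_j$ is negative before $t_k$ and positive afterward. Hence $\tau_j=t_k$, and Assumptions 1, 2(a), and 2(c) hold.

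The map $z\mapsto(v_{kl}^\top z)_{l\le d_k}$ is an isomorphism from $S(t_k+)^\perp$ to $\mathbb R^{d_k}$. For $k<m$ this is the condition on the minors, and for $k=m$ it is clear. Thus $N_k$ has a basis $(z_j)_{j\in J_k}$, independent of $R$ and $\rho$, with $v_{kl}^\top z_j=\delta_{lj}$ for all $l\le d_k$. In particular, $\dim N_k=n_k$, which is Assumption 2(b).

The ratios in (7) can be computed in any basis of $N_k$. In the basis $(z_j)$, all components in (5) other than those along $v_{kj}$, $j\in J_k$, in the first integral decay at rate at least $R$. As $R\to\infty$, the local Gramian therefore tends to
$$\Big(\frac{v_{kj}^\top Pv_{kl}}{\rho^j+\rho^l}\Big)_{j,l\in J_k}.$$
Its determinant, divided by its value at $p=\mathbf 1$, is
$$\det\Big(\frac{2\rho^{(j+l)/2}}{\rho^j+\rho^l}\,v_{kj}^\top Pv_{kl}\Big)_{j,l\in J_k}\ \longrightarrow\ \prod_{j\in J_k}v_{kj}^\top Pv_{kj}\qquad(\rho\to\infty). \tag{14}$$
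Choose $\rho$, then $R$, then $L$ sufficiently large. Theorem 1 and (13) give $F_L(e_1)>(1-\eta)^n\prod_kn_k^{-n_k}$. Since $F_L(\mathbf 1/n)=n^{-n}$ and $\eta$ is arbitrary, the constant cannot be lowered. $\square$

### B. Two snapshots realize every score

By Theorem 4, for two undirected snapshots, the uniform allocation with a doubled budget reaches at least the volume that the VCS reaches. Nevertheless, the VCS itself is unrestricted.

**Theorem 5.** Let $n\ge2$ and $q\in\Delta$. There is a temporal network with two undirected snapshots, with positive weights on all edges of the complete graph and real self-loop weights, whose unique VCS is $q$.

*Proof.* Take $v_n=\mathbf 1/\sqrt n$. The quadratic form $\operatorname{diag}(q)-I/n$ has trace zero and vanishes at $v_n$. A traceless form vanishes at some unit vector. Applying this successively on orthogonal complements, we obtain an orthonormal basis $v_1,\dots,v_n$ at whose elements the form vanishes.

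Let $b_j$ be the entrywise square of $v_j$, so that $b_j^\top q=1/n$ and $\sum_jb_j=\mathbf 1$. Put
$$w_0=n\mathbf 1-\sum_{j<n}\frac{b_j}{b_j^\top q}. \tag{15}$$
For this basis, $w_0=nb_n=\mathbf 1$.

The function $\det[b_1,\dots,b_n]$ is analytic on the orthogonal group and nonzero at every diagonal sign matrix. We can therefore perturb the basis so that $b_1,\dots,b_n$ are independent, while $v_n$, the numbers $b_j^\top q$, and the vector $w_0$ defined by (15) remain positive. We have $w_0^\top q=1$. Since $w_0\equiv nb_n$ modulo $b_1,\dots,b_{n-1}$, the vectors $b_1,\dots,b_{n-1},w_0$ are independent.

Choose a closed ball $\mathcal B$ centered at $w_0$ in the hyperplane $w^\top q=1$, so small that every $w\in\mathcal B$ is positive and independent of $b_1,\dots,b_{n-1}$. For $w\in\mathcal B$, let $u$ be the unit vector with $u_i=\sqrt{w_i/\mathbf 1^\top w}$. Define
$$A_1=-uu^\top-R(I-uu^\top),\qquad A_2=\sum_{j<n}\rho^jv_jv_j^\top+Rv_nv_n^\top,$$
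and give both snapshots duration $L$. For fixed $\rho$ and large $R$, all edge weights are positive.

The Gramian $W(p)$ of this network satisfies
$$e^{-LA_2}W(p)e^{-LA_2}=\int_0^Le^{sA_1}Pe^{sA_1}ds+\int_0^Le^{-sA_2}Pe^{-sA_2}ds .$$
As $L\to\infty$ and then $R\to\infty$, the right side tends to
$$\tfrac12(u^\top Pu)\,uu^\top+\sum_{j,l<n}\frac{v_j^\top Pv_l}{\rho^j+\rho^l}\,v_jv_l^\top,$$
uniformly in $w\in\mathcal B$. The vectors $v_1,\dots,v_{n-1},u$ form a basis, and $u^\top v_n$ is bounded away from zero on $\mathcal B$. Now let $\rho\to\infty$ as in (14). We conclude that, for suitable $\rho,R,L$, the coefficients of the polynomial $\det W(p)/\det W(\mathbf 1)$ are as close as we wish, uniformly on $\mathcal B$, to those of
$$f_w(p)=\frac{w^\top p}{w^\top\mathbf 1}\prod_{j<n}b_j^\top p .$$

We have $f_w(q)>0$. By (15),
$$\nabla\log f_w(q)=n\mathbf 1+w-w_0,\qquad\nabla^2\log f_w(q)=-ww^\top-\sum_{j<n}\frac{b_jb_j^\top}{(b_j^\top q)^2}\prec O .$$
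We may therefore fix $\rho,R,L$ so that, for every $w\in\mathcal B$, we have $W(q)\succ O$, the Hessian of $\log\det W$ at $q$ is negative definite, and
$$\nabla\log\det W(q)=n\mathbf 1+w-w_0+\zeta(w),$$
where $\zeta$ is continuous and $|\zeta(w)|$ is less than the radius of $\mathcal B$.

The determinant is homogeneous of degree $n$ in $p$, so Euler's identity gives $q^\top\zeta(w)=0$. Hence $w\mapsto w_0-\zeta(w)$ maps $\mathcal B$ into itself. By Brouwer's theorem, it has a fixed point. For the corresponding network, $\nabla\log\det W(q)=n\mathbf 1$. Concavity shows that $q$ is a VCS, and the negative definite Hessian at $q$ makes it the only one. $\square$

## V. Examples

### A. Stable snapshots

If every snapshot is stable, then $\tau_1=\dots=\tau_n=T$, and both assumptions hold. Theorem 1 reduces both scoring problems to the infinite-horizon problems of the last snapshot. This covers the directed examples of [2], in which all eigenvalues equal $-0.2$. When those networks are slowed down, the limiting problems retain only which snapshot comes last.

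### B. Gradual changes

Let $V(t)$ be a continuous orthogonal matrix on $[0,n+1]$, and let
$$A(t)=V(t)\operatorname{diag}(t-1,\dots,t-n)V(t)^\top .$$
Mode $j$ loses stability at $\tau_j=j$. Theorem 1 gives
$$F(p)=\prod_{j=1}^n\sum_{i=1}^np_i\,V_{ij}(j)^2 .$$
Each eigenvector is sampled once, at the moment its mode loses stability. If $V(j)e_j=e_1$ for all $j$, then $F(p)=p_1^n$. The VCS then tends to $e_1$, whatever the eigenvectors are at other times. The improvement over the uniform allocation tends to $n^n$, so constancy of the snapshots is essential in Theorem 4.

### C. Oscillation without a spectral gap

Take unit durations and
$$A_1=\begin{pmatrix}3&0\\0&-3\end{pmatrix},\qquad A_2=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}.$$
Then $\tau_1=0$ and $\tau_2=2$, but the gap closes on the second snapshot.

The solution of (3) starting at $e_1$ equals $e^{-3Lt}e_1$ on $[0,1]$ and has norm at most $e^{-2L}$ afterward. The solution starting at $e_2$ concentrates at $t=2$, and its value at $t=1+s$ is $e^{3L+Ls}(\sin Ls,\cos Ls)^\top$. By (4),
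$$F_L(p)=p_1\big((1-\beta_L)p_1+\beta_Lp_2\big)+o(1),$$
where
$$\beta_L=\int_0^\infty2e^{-2u}\cos^2(L-u)\,du=\frac12+\frac{\cos2L+\sin2L}4 .$$
The VCS tends to $(3/4,1/4)^\top$ along $L\in\pi\mathbb N$, and to $(1,0)^\top$ along $L\in\pi/2+\pi\mathbb N$. Without the gap, localization need not imply convergence of the score.

## VI. Concluding remarks

### A. Summary

Under Assumptions 1 and 2, the VCS problem of a slowly varying network reduces to a product of local determinants at $n$ or fewer instants. For generic connected undirected snapshots, its solution is unique and locally constant in the durations and in all but at most $2n$ snapshots. In this regime, the score describes the network at those instants and should not be read as an average over its history.

For undirected snapshots, a strongly nonuniform VCS need not indicate a large saving in the input budget. Two snapshots can produce any score, while the corresponding saving is at most a factor of two.

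### B. Open questions

We have not determined the limiting AECS when $\tau_n<T$. Disconnected snapshots also remain to be treated in general, since their eigenvectors have zero entries that can force Assumption 2(b) to fail. For such networks, it would be useful to know how the decisive instants depend on the overlaps between the components of consecutive snapshots.

## Appendix: Proof of Lemma 1

Suppose that $d<n$. Let $\mu'(t)$ be the $(d+1)$-th largest real part, let $g=\min_t(\mu-\mu')>0$, and put $\eta=\min(\varepsilon/2,g/4)$.

The spectral projections are continuous on an interval, so the dominant and subordinate subspaces have continuous bases. In these bases, $M=\operatorname{diag}(M_1,M_2)$. The matrices $(\mu-\eta)I-M_1$ and $M_2-(\mu'+\eta)I$ are stable and continuous in $t$. Their Lyapunov equations with right side $-I$ have continuous positive definite solutions. Changing coordinates by the square roots of these solutions, we may assume that
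$$\xi^\top M_1\xi\ge(\mu-\eta)|\xi|^2,\qquad\zeta^\top M_2\zeta\le(\mu'+\eta)|\zeta|^2 .$$
By the hypothesis on $V$, there is $\rho_0>0$ such that $V$ lies in the cone $|\zeta|\le\frac12\rho_0|\xi|$ at time $\alpha$.

Take $\kappa>0$ with $\kappa(1+\rho_0)^2<g\rho_0/2$ and $\kappa(1+\rho_0)\le\eta$. Replace the continuous basis by a sufficiently close continuously differentiable one. For large $L$, the equation in the new coordinates $(\xi,\zeta)$ has coefficient
$$L\big(\operatorname{diag}(M_1,M_2)+E_L\big),\qquad\|E_L(t)\|\le\kappa,$$
and $V_L$ lies in the cone $|\zeta|\le\rho_0|\xi|$.

For a nonzero solution starting in $V_L$, the right derivative of $\rho=|\zeta|/|\xi|$ satisfies
$$\dot\rho\le L\big(-\tfrac12g\rho+\kappa(1+\rho)^2\big).$$
The right side is negative at $\rho=\rho_0$, so the cone is invariant. It follows that
$$\rho(t)\le\rho_0e^{-Lg(t-\alpha)/2}+2\kappa(1+\rho_0)^2/g .$$
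Both $\kappa$ and the change of basis can be made arbitrarily small with $\rho_0$ fixed. This proves the convergence of $V_L(t)$.

Inside the cone,
$$\frac d{dt}|\xi|\ge L\big(\mu-\eta-\kappa(1+\rho_0)\big)|\xi|\ge L(\mu-\varepsilon)|\xi|,$$
and $|z|$ is comparable to $|\xi|$ uniformly in $t$ and $L$. Integration proves the estimate.

If $d=n$, the convergence is trivial. The estimate follows from the same argument with $\eta=\kappa=\varepsilon/2$ and without the component $\zeta$. $\square$
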